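\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newcommand{\A}{\mathcal{A}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\renewcommand{\P}{\mathcal{P}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\dlliter}{\text{DL-Lite}_{\mathcal{R}}}
\newcommand{\aczero}{\mathrm{AC}^0}
\newcommand{\NL}{\mathrm{NL}}
\newcommand{\ciga}{\C_{\mathsf{IGA}}}
\newcommand{\modelsiga}{\models_{\mathsf{IGA}}}
\newcommand{\cl}{\mathsf{cl}_{\T}}
\newcommand{\gr}{\mathsf{gr}}
\newcommand{\keep}{\mathsf{Keep}}
\newcommand{\sg}{\Sigma_{\mathsf{g}}}
\newcommand{\vs}[1]{\mathbf{#1}}
\newcommand{\nm}[1]{\mathsf{#1}}

\begin{document}

\title{CQE under Full Epistemic Dependencies:\\
A Counterexample and a Short Proof of FO-Rewritability for Bounded Policies}
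\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{CQE under Full Epistemic Dependencies}
\institute{}
\maketitle

\begin{abstract}
In Controlled Query Evaluation (CQE) under epistemic dependencies (EDs), a
query is IGA-entailed when it follows from the TBox and the facts that all
optimal ground atom censors disclose. Marconi, Ricci and Rosati state that
IGA-entailment of Boolean unions of conjunctive queries is first-order
rewritable for $\dlliter$ TBoxes and policies that are full and expandable.
We first show that, with expandability as they define it, this is false: one
TBox axiom and two EDs make the problem $\NL$-hard. Their definition lets a
dependency fire on anonymous objects, which an ED never does.
We then give a short proof of the statement with the dependencies in that
definition restricted to named individuals. For $\dlliter$ TBoxes, the proof
covers every full policy whose minimal non-disclosable sets have bounded size,
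including all full linear and full acyclic policies. The rewriting is read off
from forward chaining on finitely many small sets of facts.
\end{abstract}

\section{Introduction}

A system that answers queries over an ontology can give away a secret without
ever stating it, since users may combine its answers with the axioms.
\emph{Controlled Query Evaluation} (CQE)~\cite{Bisk00,BoSa13} prevents this by
answering from a \emph{censor}, a part of the available knowledge that respects
a declared policy. We consider \emph{GA censors}~\cite{CLRS24}, which are sets
of ground atoms, and policies made of \emph{epistemic dependencies}
(EDs)~\cite{CL20,CLMRS24}. An ED allows one piece of information to be revealed
only together with another.

\begin{example}\label{ex:init}
A clinic may identify a patient only if it also shows the patient's consent,
and it may never link a named patient to a named oncologist:
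\[
\begin{array}{r@{\,}l}
\P=\{&\forall x\,(K\,\nm{Patient}(x)\to K\,\nm{Consent}(x)),\\
&\forall x,y\,(K(\nm{treats}(x,y)\land\nm{Onc}(x))\to K\bot)\,\}.
\end{array}
\]
The TBox is $\{\exists\nm{treats}^-\sqsubseteq\nm{Patient}\}$ and the ABox is
\[
\{\nm{Onc}(\nm{ann}),\ \nm{treats}(\nm{ann},\nm{bob}),\
\nm{treats}(\nm{ann},\nm{eve}),\ \nm{Consent}(\nm{bob})\}.
\]
No fact about Eve can be revealed. There are two maximal censors. Both contain
$\nm{Patient}(\nm{bob})$ and $\nm{Consent}(\nm{bob})$; one adds
$\nm{Onc}(\nm{ann})$ and the other adds $\nm{treats}(\nm{ann},\nm{bob})$.
\end{example}

\emph{IGA-entailment} answers queries from the intersection of the maximal GA
censors. For $\dlliter$ TBoxes and policies consisting of denials, it reduces to
evaluating a first-order (FO) sentence over the ABox~\cite{CLMRS25}. The main
theorem of Marconi, Ricci and Rosati~\cite[Thm.~4]{MRR25} extends this to
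policies that are \emph{full} and \emph{expandable}. Their argument expands the
policy by query rewriting, describes by substitutions all the ways in which an
expanded body can match a set of non-ground atoms, and verifies a formula built
from these substitutions.

Our aim is a simpler proof, but the statement must first be corrected. We
exhibit a full and expandable policy for which IGA-entailment is not
FO-rewritable (Theorem~\ref{thm:neg}), so \emph{the theorem cannot be proved as
printed}. The correction is to let the dependencies in the definition of
expandability range over named individuals, as EDs do. We prove the corrected
theorem for all $\dlliter$ TBoxes and all Boolean unions of conjunctive queries
(Theorem~\ref{thm:main}). Besides fullness, the proof needs only a consequence
of the corrected hypothesis, which we call boundedness. It therefore also covers
the two concrete classes of~\cite{MRR25}, namely full linear and full acyclic
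policies, and every TBox and full policy for which the conclusion of their key
Lemma~1 holds.

The idea is as follows. Let $\F^*$ be the result of forward chaining with the
policy from a set $\F$ of facts. A fact $\alpha$ is in every maximal censor
exactly when, for each small set $\G$, the facts entailed by the ontology
satisfy
\[
\textstyle\bigwedge\G^*\ \to\ \bigwedge(\G\cup\{\alpha\})^* .
\]
Up to renaming of constants there are finitely many such implications, and they
already form the rewriting. The expanded policy, the matching substitutions, the
disclosability formula and its correctness proof are all unnecessary.

Several ingredients are known. Testing disclosability by forward chaining is due
to Cima et al.~\cite{CLMRS24} for censors made of conjunctive queries. Marconi
and Rosati~\cite[Sect.~5]{MR24} use the same test for databases without a TBox,
and express it in FO by inserting equalities into rewritings of atomic queries.
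Reducing membership in an intersection of repairs to small conflicts is
standard~\cite{BR13,LLRRS15} and is also done in~\cite{MRR25}. Separating
equality patterns by inequalities appears in~\cite{LLRRS15}, and restricting
rules to named individuals is the idea behind DL-safe rules~\cite{MSS05}. What
we add is the counterexample and the direct passage from forward chaining to the
rewriting.

Sections~\ref{sec:prelim} and~\ref{sec:framework} fix the notation and the
problem. Section~\ref{sec:neg} gives the counterexample, Section~\ref{sec:main}
proves the main theorem, and Section~\ref{sec:classes} shows which policies it
covers. Section~\ref{sec:concl} contains closing remarks.

\section{Preliminaries}\label{sec:prelim}

We use function-free FO logic with unary predicates (concepts), binary
predicates (roles) and infinitely many constants. A \emph{fact} is a ground
atom, and an \emph{ABox} is a finite set of facts. The false formula $\bot$ is
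not a fact. A sentence \emph{holds in} a set of facts if it is true in the
corresponding Herbrand structure. Deciding whether a fixed sentence holds in a
given ABox is in $\aczero$~\cite{AHV95}.

A \emph{conjunctive query} (CQ) is a nonempty conjunction of atoms in which some
variables may be existentially quantified. A UCQ is a finite disjunction of CQs.
BCQs and BUCQs are the CQs and UCQs without free variables. A theory $\Sigma$ is
\emph{UCQ-rewritable} if every CQ $q(\vs x)$ has a \emph{rewriting}: a UCQ
$q_r(\vs x)$ such that, for all ABoxes $\F$ and tuples $\vs a$ of constants,
$\Sigma\cup\F\models q(\vs a)$ iff $q_r(\vs a)$ holds in $\F$. Rewritings may
contain equalities, which we do not count as atoms. UCQs are rewritten disjunct
by disjunct.

A $\dlliter$ \emph{TBox} $\T$ is a finite set of positive inclusions
$B_1\sqsubseteq B_2$, $R_1\sqsubseteq R_2$ and negative inclusions
$B_1\sqsubseteq\neg B_2$, $R_1\sqsubseteq\neg R_2$. Here each $R_i$ is a role
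$S$ or its inverse $S^-$, and each $B_i$ is a concept or has the form
$\exists S$ or $\exists S^-$. We write $\T^+$ for the positive inclusions, read
as FO rules, and $\cl(\F)$ for the set of facts entailed by $\T\cup\F$. We rely
on the following standard properties.

\begin{proposition}[\cite{CDLLR07}]\label{pro:dl}
Let $\T$ be a $\dlliter$ TBox and let $\F$ be an ABox consistent with $\T$.
\begin{enumerate}
\item[(a)] $\T\cup\F$ has a \emph{canonical model}, which satisfies exactly the
BCQs entailed by $\T\cup\F$.
\item[(b)] $\T\cup\F$ and $\T^+\cup\F$ entail the same BUCQs.
\item[(c)] $\T^+$ is UCQ-rewritable, by the algorithm $\mathsf{PerfectRef}$. In
its output on a CQ $q$, no disjunct has more atoms than $q$, and every predicate
leads to a predicate of $q$ through zero or more positive inclusions.
\end{enumerate}
\end{proposition}

\section{Framework}\label{sec:framework}

The notions in this section are those of~\cite{MRR25}. An \emph{ED} has the form
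\[
\forall\vs x_1,\vs x_2\,(K\,q_b(\vs x_1,\vs x_2)\to K\,q_h(\vs x_2)),
\]
where the \emph{body} $q_b$ is a CQ with free variables $\vs x_1,\vs x_2$, and
the \emph{head} $q_h$ is either $\bot$ or a CQ with free variables $\vs x_2$.
The ED is a \emph{denial} if its head is $\bot$, \emph{full} if its head has no
existential variable, and \emph{linear} if its body has one atom. A
\emph{policy} $\P$ is a finite set of EDs; it is full or linear if all its
members are. Removing the denials from $\P$ gives $\P^+$.

Substituting constants for $\vs x_1,\vs x_2$ and dropping $K$ turns an ED into
an FO sentence $b\to h$, called a \emph{ground instance}. Existential variables
remain quantified. We write $\gr(\P)$ for the set of all ground instances of
$\P$. A theory $\Phi$ \emph{satisfies} $\P$ if $\Phi\models b$ implies
$\Phi\models h$ for every $b\to h$ in $\gr(\P)$.

A \emph{CQE instance} is a triple $\E=\langle\T,\P,\A\rangle$ consisting of a
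$\dlliter$ TBox, a policy and an ABox consistent with $\T$. Throughout the
paper, $\D$ denotes the finite set $\cl(\A)$. All its subsets are consistent
with $\T$.

\begin{definition}[Censors and IGA-entailment]
A \emph{(GA) censor} for $\E$ is a set $\C\subseteq\D$ such that $\T\cup\C$
satisfies $\P$. It is \emph{optimal} if it is maximal under inclusion. A set of
facts is \emph{disclosable} if some censor contains it. The intersection of the
optimal censors is denoted by $\ciga$. For a BUCQ $q$, we write
$\E\modelsiga q$ if $\T\cup\ciga\models q$.
\end{definition}

The empty set is a censor, and every censor extends to an optimal one.
IGA-entailment is \emph{FO-rewritable} for $\T$ and $\P$ if, for every BUCQ $q$,
there is an FO sentence that holds in an ABox $\A$ consistent with $\T$ exactly
when $\langle\T,\P,\A\rangle\modelsiga q$.

Finally, let $\Sigma(\P,\T)$ consist of $\T^+$ and the FO rules obtained by
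erasing $K$ from $\P^+$. In~\cite{MRR25}, $\P$ is called \emph{expandable}
w.r.t.\ $\T$ if $\Sigma(\P,\T)$ is UCQ-rewritable.\footnote{Our arguments are
unchanged if the negative inclusions of $\T$ are kept, both here and in
Definition~\ref{def:ground}.}

\section{A Negative Result}\label{sec:neg}

Erasing $K$ makes a rule applicable to objects that exist only because of the
TBox. This can hide a recursion that is present in the policy.

\begin{theorem}\label{thm:neg}
There are a $\dlliter$ TBox $\T$, a full policy $\P$ expandable w.r.t.\ $\T$ and
a ground atomic query for which IGA-entailment is $\NL$-hard in data complexity,
is not in $\aczero$, and is not FO-rewritable.
\end{theorem}
\begin{proof}
Let $\T=\{\exists R^-\sqsubseteq\exists S\}$, and let $\P$ consist of the full
EDs
\[
\begin{array}{l}
\tau_1:\ \forall x,y\,(K\,S(x,y)\to K\,B(x)),\\
\tau_2:\ \forall x,y\,(K(B(x)\land R(x,y))\to K\,B(y)).
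\end{array}
\]
In $\Sigma(\P,\T)$, the TBox axiom and the rule for $\tau_1$ imply
$\forall x,y\,(R(x,y)\to B(y))$, which makes the rule for $\tau_2$ redundant.
Hence $\Sigma(\P,\T)$ is logically equivalent to the $\dlliter$ TBox
$\{\exists R^-\sqsubseteq\exists S,\ \exists S\sqsubseteq B\}$. By
Proposition~\ref{pro:dl}(c), $\P$ is expandable.

Given a directed graph $(W,E)$ with distinct vertices $s$ and $t$, put
\[
\A=\{R(u,v)\mid(u,v)\in E\}\cup\{B(v)\mid v\in W,\ v\neq t\}.
\]
Then $\D=\A$. No fact $S(u,v)$ is entailed, so $\tau_1$ is vacuous. Thus
$\C\subseteq\A$ is a censor iff $B(u),R(u,v)\in\C$ always implies $B(v)\in\C$.

Suppose that $t$ is reachable from $s$. The set of all $R$-facts of $\A$ is a
censor. An optimal censor extending it omits $B(s)$, since otherwise it would
contain $B(t)\notin\A$. Suppose instead that $t$ is not reachable from $s$.
Adding to any censor the facts $B(v)$, for all $v$ reachable from $s$, gives a
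censor. So every optimal censor contains $B(s)$.

Therefore $\E\modelsiga B(s)$ iff $t$ is not reachable from $s$. This is an
$\aczero$ reduction from non-reachability, which is $\NL$-complete~\cite{Papa94}
and not in $\aczero$~\cite{FSS84}.
\qed
\end{proof}

Theorem~\ref{thm:neg} contradicts~\cite[Thm.~4]{MRR25}. The faulty step is in
the proof of Lemma~1 of that paper. It asserts that a BCQ entailed by
$\Sigma(\P,\T)\cup\F$ is also entailed by $\T$ and any censor containing $\F$.
With $\T$ and $\P$ as above, $\F=\A=\{R(a,b)\}$ is a censor and
$\Sigma(\P,\T)\cup\F\models B(b)$, but $\T\cup\F\not\models B(b)$. That lemma
fails even for linear and acyclic policies: if $\tau_2$ is replaced by
$\forall x\,(K\,B(x)\to K\bot)$, it declares the censor $\F$ non-disclosable.

\section{A FO-Rewritable Class of Full EDs}\label{sec:main}

We repair the hypothesis by replacing the rules for $\P^+$ with their ground
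instances. We also name the one consequence of it that we need.

\begin{definition}[Ground expandability and boundedness]\label{def:ground}
A policy $\P$ is \emph{ground-expandable} w.r.t.\ $\T$ if the theory
$\sg=\T^+\cup\gr(\P^+)$ is UCQ-rewritable. For $k\geq1$, it is
\emph{$k$-bounded} w.r.t.\ $\T$ if, in every CQE instance
$\langle\T,\P,\A\rangle$, every non-disclosable set of facts has a
non-disclosable subset of size at most $k$. It is \emph{bounded} if it is
$k$-bounded for some $k$.
\end{definition}

For the rest of this section, fix a $\dlliter$ TBox $\T$ and a full policy $\P$.
The head $h$ of a ground instance is then $\bot$ or a conjunction of facts, and
we identify it with the set of its conjuncts.

\begin{definition}[Saturation]
A set $\X$ of facts, possibly together with $\bot$, is \emph{closed} if
$\T\cup\X\models b$ implies $h\subseteq\X$ for every $b\to h$ in $\gr(\P)$. For
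a finite set $\F$ of facts, $\F^*$ is the least closed superset of $\F$ if that
set is consistent with $\T$, and $\F^*=\{\bot\}$ otherwise.
\end{definition}

The set $\F^*$ does not depend on $\A$. It is computed by forward chaining:
start with $\X=\F$ and add heads of ground instances whose bodies follow from
$\T\cup\X$, until $\X$ is closed or inconsistent with $\T$. As long as
$\T\cup\X$ is consistent, an entailed body mentions only constants of $\X$,
because any other constant can be interpreted as a new element outside all
concepts and roles. So the process terminates, and $\F^*$ mentions only
constants of $\F$ and $\P$. Moreover, a permutation $\pi$ of the constants that
fixes those of $\P$ preserves $\T$ and $\gr(\P)$, and therefore
\begin{equation}\label{eq:sym}
\pi(\F^*)=\pi(\F)^* .
\end{equation}

\begin{lemma}\label{lem:sat}
A finite set $\F$ of facts is disclosable iff $\F^*\subseteq\D$.
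\end{lemma}
\begin{proof}
If $\F^*\subseteq\D$, then $\F^*$ is a closed superset of $\F$ inside $\D$, and
hence a censor. Conversely, let $\C\supseteq\F$ be a censor. The set $\cl(\C)$
is closed: if $\T\cup\cl(\C)\models b$, then the consistent theory $\T\cup\C$
entails $b$ and hence $h$, so $h\subseteq\cl(\C)$. It follows that
$\F^*\subseteq\cl(\C)\subseteq\D$.
\qed
\end{proof}

Ground expandability is used only to obtain a number.

\begin{lemma}\label{lem:bound}
If the full policy $\P$ is ground-expandable w.r.t.\ $\T$, then it is bounded
w.r.t.\ $\T$.
\end{lemma}
\begin{proof}
Choose a rewriting w.r.t.\ $\sg$ of each body of $\P$, and let $k\geq1$ bound
the number of atoms in their disjuncts. Let $\F$ be non-disclosable. We may
assume $\F\subseteq\D$, since a single fact outside $\D$ is non-disclosable.

By Lemma~\ref{lem:sat}, forward chaining from $\F$ leaves $\D$. Let $b\to h$ be
the first instance applied with $h\not\subseteq\D$. The earlier steps use only
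$\gr(\P^+)$, so induction on the steps and Proposition~\ref{pro:dl}(b) give
$\sg\cup\F\models b$. A match of the chosen rewriting uses at most $k$ facts.
Hence $\sg\cup\G\models b$ for some $\G\subseteq\F$ with $|\G|\leq k$.

Suppose that $\G$ is disclosable, so that $\G^*\subseteq\D$. Since $\G^*$ is
closed, the canonical model of $\T\cup\G^*$ satisfies $\sg\cup\G$, and therefore
$b$. Then $\T\cup\G^*\models b$ and $h\subseteq\G^*\subseteq\D$, a
contradiction.
\qed
\end{proof}

Boundedness turns membership in $\ciga$ into a family of small implications.

\begin{lemma}\label{lem:test}
Let the full policy $\P$ be $k$-bounded w.r.t.\ $\T$. A fact $\alpha$ belongs to
$\ciga$ iff, for every set $\G$ of fewer than $k$ facts,
\begin{equation}\label{eq:test}
\G^*\subseteq\D\quad\text{implies}\quad(\G\cup\{\alpha\})^*\subseteq\D .
\end{equation}
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:sat}, \eqref{eq:test} says that $\G\cup\{\alpha\}$ is
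disclosable if $\G$ is. This is true for $\alpha\in\ciga$, because an optimal
censor containing $\G$ also contains $\alpha$. If instead an optimal censor $\C$
omits $\alpha$, then $\C\cup\{\alpha\}$ is non-disclosable and has a
non-disclosable subset of size at most $k$. This subset is not contained in
$\C$, so it is $\G\cup\{\alpha\}$ with $\G\subseteq\C$ and $|\G|<k$. This $\G$
violates~\eqref{eq:test}.
\qed
\end{proof}

It remains to write these implications down. Fix a BUCQ $q$. We consider only
the finitely many predicates of $\T$, $\P$ and $q$. Facts of $\A$ over other
predicates affect the entailment of no body, head or disjunct of $q$, so they
can be ignored. Let $N$ be the set of constants of $\P$, and let $V$ be a set of
$2k$ further constants.

\begin{definition}\label{def:keep}
A \emph{pattern} for a predicate $p$ is a pair $(\G,p(\vs t))$, where $\G$ is a
set of fewer than $k$ facts, $p(\vs t)$ is a fact, and all constants are in
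$N\cup V$. Let $\vs v$ list the members of $V$ that occur in the pattern. Let
$\delta(\vs v)$ say that they differ from each other and from all members of
$N$. Define
\[
\keep_p(\vs x)=\bigwedge_{(\G,\,p(\vs t))}\forall\vs v\,
\Big(\delta(\vs v)\land\vs x=\vs t\land{\textstyle\bigwedge}\,\G^*\ \to\
{\textstyle\bigwedge}\,(\G\cup\{p(\vs t)\})^*\Big),
\]
where the conjunction ranges over the finitely many patterns for $p$. The
saturations are computed first, and the members of $V$ are then read as
variables.
\end{definition}

\begin{theorem}\label{thm:main}
Let $\T$ be a $\dlliter$ TBox, and let $\P$ be a full policy that is
ground-expandable or, more generally, bounded w.r.t.\ $\T$. Then IGA-entailment
of BUCQs is FO-rewritable for $\T$ and $\P$, and so it is in $\aczero$ in data
complexity. The rewriting is computable from $\T$, $\P$, the query and a
bound~$k$.
\end{theorem}
\begin{proof}
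By Lemma~\ref{lem:bound}, $\P$ is $k$-bounded for some $k$. We claim that, for
every fact $\alpha=p(\vs a)$,
\begin{equation}\label{eq:keep}
\keep_p(\vs a)\text{ holds in }\D\quad\text{iff}\quad\alpha\in\ciga .
\end{equation}
Consider the conjunct of a pattern $(\G,p(\vs t))$. An assignment to $\vs v$
that satisfies $\delta(\vs v)\land\vs a=\vs t$ extends to a permutation $\pi$ of
the constants that fixes $N$ pointwise and sends $\vs t$ to $\vs a$.
By~\eqref{eq:sym}, under this assignment the conjunct states~\eqref{eq:test} for
the set $\pi(\G)$. Conversely, every set of fewer than $k$ facts arises as such
a $\pi(\G)$: together with $\alpha$ it mentions at most $2k$ constants, and
those outside $N$ can be renamed injectively into $V$. So~\eqref{eq:keep}
follows from Lemma~\ref{lem:test}.

Let $q_r$ be the rewriting of $q$ w.r.t.\ $\T^+$. By
Proposition~\ref{pro:dl}(b,c), $\E\modelsiga q$ iff $q_r$ holds in $\ciga$.
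Replace each atom $p(\vs s)$ of $q_r$ with $\keep_p(\vs s)$. By~\eqref{eq:keep},
the result holds in $\D$ iff $\E\modelsiga q$. In that result, replace each atom
with its rewriting w.r.t.\ $\T^+$, leaving equalities and $\bot$ unchanged.
These rewritings define $\D=\cl(\A)$ over $\A$, so the final sentence holds in
$\A$ iff $\E\modelsiga q$. Given $k$, every step is effective and independent of
$\A$.
\qed
\end{proof}

\begin{example}
The policy of Example~\ref{ex:init} is $2$-bounded, by
Proposition~\ref{pro:classes} below. The pattern
$(\{\nm{treats}(v_1,v_2)\},\nm{Onc}(v_1))$ contributes to $\keep_{\nm{Onc}}(x)$
the conjunct
\[
\forall v_1,v_2\,\big(v_1\neq v_2\land x=v_1\land\nm{treats}(v_1,v_2)\land
\nm{Consent}(v_2)\to\bot\big).
\]
For $x=\nm{ann}$ it fails at $v_2=\nm{bob}$, so
$\nm{Onc}(\nm{ann})\notin\ciga$. It does not fail at $v_2=\nm{eve}$, which
reflects that no censor contains $\nm{treats}(\nm{ann},\nm{eve})$.
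\end{example}

\section{Classes of Bounded Policies}\label{sec:classes}

The proof of the main theorem is complete. We now check that the correction
retains the cases that~\cite{MRR25} is concerned with.

First, suppose that no positive inclusion of $\T$ has an existential restriction
on its right-hand side. For full $\P$, restricting a model of $\sg\cup\F$ to its
named elements then gives a model of $\Sigma(\P,\T)\cup\F$. Since also
$\Sigma(\P,\T)\models\sg$, the two theories entail the same BCQs from $\F$. For
such TBoxes, expandability and ground expandability coincide, and
Theorem~\ref{thm:main} gives~\cite[Thm.~4]{MRR25} as printed.

Second, Lemma~1 of~\cite{MRR25} says that $\F$ is non-disclosable iff
$\F\not\subseteq\D$ or $\F$ matches the body of one of finitely many expanded
EDs while the corresponding head is not entailed by $\T\cup\A$. Either condition
is witnessed by a bounded number of facts of $\F$. Thus Theorem~\ref{thm:main}
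applies to every TBox and full policy for which that equivalence is true on all
consistent ABoxes.

Third, we treat linear and acyclic policies, for which that equivalence can
fail. Form a directed graph on the predicates. A \emph{T-edge} goes from the
left-hand to the right-hand predicate of a positive inclusion of $\T$. A
\emph{P-edge} goes from a body predicate to a head predicate of an ED. The
policy is \emph{acyclic for $\T$} if no cycle contains a P-edge.

\begin{proposition}\label{pro:classes}
Let $\T$ be a $\dlliter$ TBox, and let $\P$ be a full policy whose bodies have
at most $\ell\geq1$ atoms. If $\P^+$ is linear, then $\P$ is $\ell$-bounded
w.r.t.\ $\T$. If $\P^+$ is acyclic for $\T$ and has $m$ P-edges, then $\P$ is
$\ell^{m+1}$-bounded w.r.t.\ $\T$.
\end{proposition}
\begin{proof}
As in Lemma~\ref{lem:bound}, it suffices to consider a non-disclosable
$\F\subseteq\D$. Run forward chaining from $\F$ until it first adds some
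$\beta\notin\D$, possibly $\bot$. Consider any element added in this run, by an
instance $b\to h$. By Proposition~\ref{pro:dl}(b,c), $b$ follows from $\T$ and
a set of earlier facts that has no more members than $b$ has atoms, and whose
predicates reach predicates of $b$ along T-edges. Take these facts as the
children of the added element.

Unfolding from $\beta$ gives a finite tree whose leaves form a set
$\G\subseteq\F$. Every closed superset of $\G$ contains all the nodes, including
$\beta$. So $\G$ is non-disclosable by Lemma~\ref{lem:sat}.

Each node has at most $\ell$ children, and only the root can come from a denial.
If $\P^+$ is linear, every other node has at most one child, so $|\G|\leq\ell$.
If $\P^+$ is acyclic, a path from a leaf to a child of the root gives a walk in
the graph with one P-edge per step, and no P-edge can repeat. The tree then has
height at most $m+1$, so $|\G|\leq\ell^{m+1}$.
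\qed
\end{proof}

\section{Conclusions}\label{sec:concl}

For $\dlliter$ TBoxes and full policies, expandability as defined
in~\cite{MRR25} does not imply FO-rewritability of IGA-entailment, whereas its
version over named individuals does. The proof takes from this hypothesis only a
bound on the size of minimal non-disclosable sets. Saturation and renaming of
constants supply the rest.

Two matters are left open. We have not characterized the full policies for which
IGA-entailment is FO-rewritable, and we do not claim that boundedness is
necessary. Also, Definition~\ref{def:keep} lists all patterns, so an
implementation would have to discard the redundant ones.

\end{document}
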